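\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ssup}[1]{^{(#1)}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newtheorem*{theorem}{Theorem}

\title{Deep Convolutional Networks as Gaussian Processes:\\a Proof by Subsampling Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Garriga-Alonso, Rasmussen and Aitchison that a (residual) convolutional neural network (CNN) with a Gaussian prior converges to a Gaussian process (GP) when its numbers of channels grow simultaneously, at arbitrary rates.
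The proof rests on one triangle inequality: since channels are exchangeable, an average over all of them has no more mean absolute error than an average over a fixed number of them.
This reduces the simultaneous limit to the easy sequential one.
We need no central limit theorem, no coupling, no analysis of random covariance matrices, and no moment of the finite network beyond the second.
\end{abstract}

\section{Introduction}

A prior on the filters of a CNN induces a prior on functions that is hard to work with directly.
\citet{garriga} showed that, with or without skip connections, this prior tends to a GP with a cheap recursive kernel as the number of channels grows.
Their theorem extends results on dense networks by \citet{neal}, \citet{lee} and \citet{matthews}.
It is easy to see why it should hold if the layers become infinite one after another, since each layer then receives independent and identically distributed (iid) inputs.
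When all layers grow together, the channels are dependent at every stage, and this dependence must be controlled.

There are two main ways of doing so.
First, one can use a limit theorem for exchangeable arrays, and check its hypotheses by a separate induction that bounds higher moments uniformly in the widths \citep{matthews,garriga,bd}.
Second, one can follow the random covariance matrix of each layer, and show that the next layer is stable under small perturbations of this matrix \citep{novak,hanin,bdl}.

Here, we show that neither task is necessary.
The conditional variance of a projection of one layer is an average over the channels of the layer below.
Keeping only $k$ of these channels cannot decrease the mean absolute error of the average.
We may therefore hold $k$ fixed while the network grows, so that the retained channels become iid, and let $k\to\infty$ afterwards.
The whole treatment of dependence is then a single display, Eq.~\eqref{eq:key}.

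Furthermore, this step uses only symmetry between channels, so it applies unchanged to residual networks (Sec.~\ref{sec:resnet}).
Finally, because no higher moments enter, the method extends to non-Gaussian weights that merely have a finite variance.
That extension and two others are in the appendix, on which the main text does not depend.

\section{GP behaviour in a CNN}

We describe 2D convolutions, but the proof allows the matrices $\vP_u$ below to be arbitrary.
Strides, dilations, upconvolutions, other dimensions and dense layers are therefore all included.

\subsection{The convolutional network prior}

Fix finitely many input images and a network with $L$ hidden layers.
We stack the values of input channel $j$, over all images and locations, into one vector $\vx_j$.
In the same way, $\va_i\ssup{\ell}$ stacks the activations of channel $i$ in layer $\ell$.

When a filter of layer $\ell$ is placed at output location $\mu$, its entry $u$ lies over an input location $\nu(\mu,u)$.
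Let $\vP_u\ssup{\ell}$ be the matrix that, for each image, copies the value at $\nu(\mu,u)$ to position $\mu$, or returns $0$ if $u$ lies over zero padding.
With $\phi$ applied elementwise, the network is
\begin{align}
  \va_i\ssup{1} &= b_i\ssup{1}\one+\sum_{j=1}^{C\ssup{0}}\sum_u U_{i,j,u}\ssup{1}\,\vP_u\ssup{1}\vx_j, \label{eq:base}\\
  \va_i\ssup{\ell+1} &= b_i\ssup{\ell+1}\one+\sum_{j=1}^{C\ssup{\ell}}\sum_u U_{i,j,u}\ssup{\ell+1}\,\vP_u\ssup{\ell+1}\phi\big(\va_j\ssup{\ell}\big),\qquad 1\le\ell\le L. \label{eq:rec}
\end{align}
As in the appendix of \citet{garriga}, $i$ ranges over all positive integers, although the next layer reads only the first $C\ssup{\ell}$ channels.
The parameters are independent, with
\begin{equation}
  U_{i,j,u}\ssup{\ell}\sim\N\big(0,\sigma_\mathrm{w}^2/C\ssup{\ell-1}\big),\qquad b_i\ssup{\ell}\sim\N\big(0,\sigma_\mathrm{b}^2\big).
\end{equation}
We write $\F_\ell$ for the $\sigma$-field generated by the parameters of layers $1,\dots,\ell$.

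The nonlinearity is continuous and has a linear envelope, $|\phi(z)|\le c(1+|z|)$.
These are the hypotheses of Theorem~4 of \citet{matthews}, the result that \citet{garriga} carry over to CNNs; Sec.~\ref{sec:borel} removes continuity.
By the envelope and the independence of the layers' parameters, every activation of a finite network is square integrable.

Finally, we define the limit. For a vector $\vy$, consider the positive semidefinite matrix
\begin{equation}
  \vS\ssup{\ell}(\vy)=\sigma_\mathrm{b}^2\,\one\one^\top+\sigma_\mathrm{w}^2\sum_u\big(\vP_u\ssup{\ell}\vy\big)\big(\vP_u\ssup{\ell}\vy\big)^\top .
\end{equation}
Let $\vg_1\ssup{\ell},\vg_2\ssup{\ell},\dots$ be iid $\N(0,\vK\ssup{\ell})$, where the (possibly singular) covariances are given by
\begin{equation}
  \vK\ssup{1}=\frac{1}{C\ssup{0}}\sum_{j=1}^{C\ssup{0}}\vS\ssup{1}(\vx_j),\qquad
  \vK\ssup{\ell+1}=\E\,\vS\ssup{\ell+1}\big(\phi(\vg_1\ssup{\ell})\big). \label{eq:K}
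\end{equation}

\subsection{Proof of GP behaviour}\label{sec:proof}

Say that a real function $f$ has \emph{quadratic growth} if $|f(z)|\le M(1+\|z\|^2)$ for some constant $M$.

\begin{theorem}
Let the widths $C\ssup{1}(n),\dots,C\ssup{L}(n)$ tend to infinity with $n$, at any rates.
Then, for each $\ell\in\{1,\dots,L+1\}$, every $k\ge1$ and every continuous $f$ of quadratic growth,
\begin{equation}
  \E f\big(\va_1\ssup{\ell},\dots,\va_k\ssup{\ell}\big)\longrightarrow\E f\big(\vg_1\ssup{\ell},\dots,\vg_k\ssup{\ell}\big). \label{eq:H}
\end{equation}
\end{theorem}

Bounded $f$ give convergence in distribution, which is the assertion of \citet{garriga}.
Allowing quadratic growth lets the statement serve as its own induction hypothesis.
We use two classical facts, and prove both.

\paragraph{Subsampling.}
If $Y_1,\dots,Y_C$ are integrable and exchangeable (their joint law is invariant under permutations), and $k\le C$, then
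\begin{equation}
  \E\bigg|\frac1C\sum_{j=1}^C Y_j\bigg|\le\E\bigg|\frac1k\sum_{j=1}^k Y_j\bigg|. \label{eq:sub}
\end{equation}
Indeed, the full average is the mean of the averages over all $k$-element subsets.
These all have the same law, so Eq.~\eqref{eq:sub} is the triangle inequality.

\paragraph{Reduction to projections.}
Let $Z_n$ and $Z$ be square-integrable random vectors such that, for every $\vt$,
\begin{equation}
  \E e^{\im\vt^\top Z_n}\to\E e^{\im\vt^\top Z}\qquad\text{and}\qquad\E(\vt^\top Z_n)^2\to\E(\vt^\top Z)^2. \label{eq:proj}
\end{equation}
Then $\E f(Z_n)\to\E f(Z)$ for every continuous $f$ of quadratic growth.
Indeed, the first condition is convergence in distribution, by L\'evy's continuity theorem.
Truncating $h$ at a level that tends to infinity then gives $\liminf_n\E h(Z_n)\ge\E h(Z)$ for every continuous $h\ge0$.
Take $h(z)=M(1+\|z\|^2)\pm f(z)$, and cancel the first term using $\E\|Z_n\|^2\to\E\|Z\|^2$.

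\paragraph{Induction base case.}
By Eq.~\eqref{eq:base}, the $\va_i\ssup{1}$ are iid $\N(0,\vK\ssup{1})$ for every $n$, so the two sides of Eq.~\eqref{eq:H} are equal.

\paragraph{Induction step.}
Assume Eq.~\eqref{eq:H} at layer $\ell\le L$, and write $C=C\ssup{\ell}(n)$.
Fix vectors $\vt_1,\dots,\vt_p$ and consider the projection $T=\sum_{i=1}^p\vt_i^\top\va_i\ssup{\ell+1}$.
Given $\F_\ell$, it is a linear combination of independent centred Gaussian parameters.
Adding up their variances, we find that $T$ is conditionally $\N(0,Q)$, where
\begin{equation}
  Q=\frac1C\sum_{j=1}^C q\big(\va_j\ssup{\ell}\big),\qquad
  q(\vy)=\sum_{i=1}^p\vt_i^\top\vS\ssup{\ell+1}\big(\phi(\vy)\big)\vt_i. \label{eq:Q}
\end{equation}
The function $q$ is nonnegative, continuous, of quadratic growth, and independent of $n$.
By Eq.~\eqref{eq:K}, the same projection of the $\vg_i\ssup{\ell+1}$ is $\N(0,v)$, with $v=\E q(\vg_1\ssup{\ell})$.

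The channels of layer $\ell$ are iid given the earlier layers, and hence exchangeable.
Fix $k$. Once $C\ge k$, we apply Eq.~\eqref{eq:sub}, then the induction hypothesis, and then Cauchy--Schwarz:
\begin{equation}
  \E|Q-v|
  \;\le\;\E\bigg|\frac1k\sum_{j=1}^k q\big(\va_j\ssup{\ell}\big)-v\bigg|
  \;\xrightarrow[n\to\infty]{}\;\E\bigg|\frac1k\sum_{j=1}^k q\big(\vg_j\ssup{\ell}\big)-v\bigg|
  \;\le\;\sqrt{\frac{\operatorname{Var}q(\vg_1\ssup{\ell})}{k}}. \label{eq:key}
\end{equation}
The hypothesis applies because $|k^{-1}\sum_{j\le k}q(\vy_j)-v|$ is a fixed continuous function of quadratic growth.
The variance is finite because $\vg_1\ssup{\ell}$ is Gaussian.
As $k$ is arbitrary, $\E|Q-v|\to0$. Consequently,
\begin{equation}
  \big|\E e^{\im T}-e^{-v/2}\big|=\big|\E e^{-Q/2}-e^{-v/2}\big|\le\tfrac12\E|Q-v|\to0,
  \qquad \E T^2=\E Q\to v. \label{eq:close}
\end{equation}
These are the two conditions in Eq.~\eqref{eq:proj} for $Z_n=(\va_1\ssup{\ell+1},\dots,\va_p\ssup{\ell+1})$.
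Since $p$ is arbitrary, Eq.~\eqref{eq:H} holds at layer $\ell+1$. \qed

\section{The ConvNet and ResNet kernels}

It remains to recognise the limit as the GP of \citet{garriga}, and to add skip connections.

\subsection{Mean and covariance of the limit}

The limiting channels are independent and have mean zero.
By induction in Eq.~\eqref{eq:K}, an entry of $\vK\ssup{\ell}$ depends only on the two images and two locations that index it.
The limits for different finite sets of images are thus the marginals of a single GP.
On a countable set of images, convergence of these marginals is the same as convergence in distribution of the whole process in the product topology \citep[Sec.~2]{billingsley}.

Write $K_\mu\ssup{\ell}(\vX,\vX')$ for the entry belonging to images $\vX,\vX'$ at a common location $\mu$.
As $u$ runs over the filter, $\nu(\mu,u)$ runs over the $\mu$th patch, so Eq.~\eqref{eq:K} gives
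\begin{align}
  K_\mu\ssup{1}(\vX,\vX')&=\sigma_\mathrm{b}^2+\frac{\sigma_\mathrm{w}^2}{C\ssup{0}}\sum_{j=1}^{C\ssup{0}}\ \sum_{\nu\in\mu\text{th patch}}X_{j,\nu}X'_{j,\nu},\\
  K_\mu\ssup{\ell+1}(\vX,\vX')&=\sigma_\mathrm{b}^2+\sigma_\mathrm{w}^2\sum_{\nu\in\mu\text{th patch}}V_\nu\ssup{\ell}(\vX,\vX'). \label{eq:diag}
\end{align}
Here $V_\nu\ssup{\ell}(\vX,\vX')=\E[\phi(G)\phi(G')]$, for a centred Gaussian pair $(G,G')$ with variances $K_\nu\ssup{\ell}(\vX,\vX)$ and $K_\nu\ssup{\ell}(\vX',\vX')$ and covariance $K_\nu\ssup{\ell}(\vX,\vX')$.
This is the ConvNet recursion of \citet{garriga}.
As they observed, it never involves two different locations.
A dense output layer has just one location, and its kernel is $K_1\ssup{L+1}$.

\subsection{The limit of a residual CNN}\label{sec:resnet}

At any chosen layers $\ell+1$, add a skip term $\va_i\ssup{\ell-s}$ to the right-hand side of Eq.~\eqref{eq:rec}, where $0\le s<\ell$ may depend on $\ell$.
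As usual, the two layers have the same spatial shape, and hidden layers joined in this way have the same width.
We show that the theorem still holds if, at those layers, we set
\begin{equation}
  \vK\ssup{\ell+1}=\vK\ssup{\ell-s}+\E\,\vS\ssup{\ell+1}\big(\phi(\vg_1\ssup{\ell})\big). \label{eq:resK}
\end{equation}
This adds $K_\mu\ssup{\ell-s}(\vX,\vX')$ to Eq.~\eqref{eq:diag}, giving the ResNet kernel of \citet{garriga}.

First, the $C=C\ssup{\ell}$ channels read from a hidden layer $\ell$ are still exchangeable.
Given a permutation $\pi$ of $\{1,\dots,C\}$, let $\pi_r=\pi$ for each hidden layer $r$ of width $C$, and let $\pi_r$ be the identity for every other layer.
Replace $U_{i,j,u}\ssup{r}$ by $U_{\pi_r(i),\pi_{r-1}(j),u}\ssup{r}$ and $b_i\ssup{r}$ by $b_{\pi_r(i)}\ssup{r}$.
This preserves the prior.
It also turns each $\va_i\ssup{r}$ into $\va_{\pi_r(i)}\ssup{r}$, since the sums over $j$ are only reordered and both ends of a skip connection are permuted alike.

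Second, assume Eq.~\eqref{eq:H} at all layers up to $\ell$.
By exchangeability, Eq.~\eqref{eq:key} again gives $\E|Q-v|\to0$, with $v=\E q(\vg_1\ssup{\ell})$, which settles layers without a skip term.
With a skip term, the projection is $R+T$, where $T$ is conditionally $\N(0,Q)$ as before and $R=\sum_i\vt_i^\top\va_i\ssup{\ell-s}$ is $\F_\ell$-measurable.
Put $v'=\sum_i\vt_i^\top\vK\ssup{\ell-s}\vt_i$. The hypothesis at layer $\ell-s$ yields
\begin{align*}
  \E e^{\im(R+T)}&=\E\big[e^{\im R}e^{-Q/2}\big]=e^{-v/2}\,\E e^{\im R}+o(1)\to e^{-(v'+v)/2},\\
  \E(R+T)^2&=\E R^2+\E Q\to v'+v.
\end{align*}
These are the conditions in Eq.~\eqref{eq:proj} for the covariance in Eq.~\eqref{eq:resK}, and the induction is complete. \qed

\section{Related work}

\citet{matthews} brought exchangeability to this problem, and the appendix of \citet{garriga} adapts their proof to convolutions.
That proof needs a central limit theorem for exchangeable arrays, eighth-moment bounds that are uniform in the widths, and further lemmas to verify the conditions of the limit theorem.
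We keep only the exchangeability and the use of projections.

The closest argument to ours is that of \citet{bd}, who treat CNNs with non-Gaussian weights and no skip connections.
They also induct on the convergence of finitely many channels to iid limits, and they study the same conditional variance $Q$.
To show that $Q$ converges, they propagate moments of order greater than two by Rosenthal's inequality (their Proposition~2.2), and feed these into a law of large numbers for exchangeable arrays, argued through a Skorokhod coupling (their Lemma~2.5).
Eq.~\eqref{eq:key} replaces both steps.
The saving does not come from our Gaussian prior: Sec.~\ref{sec:general} uses the same display for weights with only two moments, a case outside their hypotheses.

The conditional Gaussianity behind Eq.~\eqref{eq:Q} was used by \citet{lee} and \citet{novak}, the latter to prove the simultaneous limit for CNNs through convergence of the random covariance matrices.
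\citet{bdl} streamline this approach by viewing the matrices as a Markov chain, with transitions written in terms of matrix square roots.
For dense networks, \citet[Lemma~2.4 of the arXiv version]{hanin} gives a short induction on the means and variances of averages over neurons.
It passes to the limit through the square root of the random covariance, using Skorokhod's representation and generalised dominated convergence, and then bounds the variances by conditional independence.
In contrast, our proof integrates $\phi$ against just one Gaussian law per layer, the limiting one, so it never asks how such integrals vary with the covariance.

Several of these works go beyond the theorem considered here, by allowing faster-growing nonlinearities or by proving convergence in spaces of continuous functions.
\citet{yang} covers skip connections, and much else, by a general theorem on tensor programs that requires a considerably longer proof.
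\citet{basteri} and \citet{agazzi} obtain rates of convergence, which we do not.

Finally, our elementary tools are old.
Eq.~\eqref{eq:sub} expresses the backwards martingale property of exchangeable averages \citep[Sec.~4.7]{durrett}.
The passage from asymptotic independence to a law of large numbers is a basic principle of propagation of chaos \citep{sznitman}, and the reduction to projections is a form of the standard criterion for quadratic Wasserstein convergence \citep[Lemma~8.3]{bickel}.
Convexity was used by \citet{pleiss} to compare finite-width models with their GP limits.
What we add, and have not seen elsewhere, is the use of Eq.~\eqref{eq:sub} to close the induction over layers at the level of second moments.

\section{Conclusions and future work}

We have proved that plain and residual CNNs converge to their GP limits for arbitrary growth of the widths, by a single induction whose only estimate is Eq.~\eqref{eq:key}.
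The argument relies on each layer having fresh weights.
It would be interesting to know whether subsampling also shortens the proofs for recurrent networks, where weights are reused.

\section{Appendix}

\subsection{Notes on the order of limits}

\citet{garriga} distinguish limits taken ``inside'' the network, one layer at a time, from limits of the finite network as a whole.
The theorem above is of the second, stronger kind.
Since the width sequences are arbitrary, it says that the error in Eq.~\eqref{eq:H} vanishes as the smallest hidden width tends to infinity.
The error therefore also vanishes under iterated upper limits in the widths, taken in any order.

\subsection{Extending the argument to discontinuous nonlinearities}\label{sec:borel}

The theorem, with or without skip connections, holds for every Borel $\phi$ with a linear envelope.
The extra ingredient is stability of the rank of the conditional covariance, an idea found in \citet{yang}.
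We prove by induction that, at each layer $\ell$:
\begin{enumerate}
  \item[a)] for every $k$, the law of $(\va_1\ssup{\ell},\dots,\va_k\ssup{\ell})$ converges to that of $(\vg_1\ssup{\ell},\dots,\vg_k\ssup{\ell})$ in total variation, and its second moments converge;
  \item[b)] for every Borel set $B$ with $\Prob(\vg_1\ssup{\ell}\in B)=0$, we have $\Prob(\va_i\ssup{\ell}\in B\text{ for some }i)\to0$.
\end{enumerate}
Both are immediate for $\ell=1$, so assume them up to layer $\ell$.
Write $\va_i\ssup{\ell+1}=\vy_i+\vz_i$, where $\vy_i$ is the skip term, or zero if there is none.
Given $\F_\ell$, the $\vz_i$ are iid $\N(0,\hat\Sigma)$, and we compare
\[
  \hat\Sigma=\frac1C\sum_{j=1}^C\vS\ssup{\ell+1}\big(\phi(\va_j\ssup{\ell})\big)
  \qquad\text{with}\qquad
  \Sigma=\E\,\vS\ssup{\ell+1}\big(\phi(\vg_1\ssup{\ell})\big).
\]
Under a), the truncation argument of Sec.~\ref{sec:proof} applies to all Borel $h\ge0$, so Eq.~\eqref{eq:H} holds for Borel $f$ of quadratic growth.
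Thus Eq.~\eqref{eq:key} is still valid.
It shows, as before, that second moments converge at layer $\ell+1$, and by polarisation that $\hat\Sigma\to\Sigma$ in probability.

If $\vt\in\ker\Sigma$, then $\vt^\top\vS\ssup{\ell+1}(\phi(\vg_1\ssup{\ell}))\vt=0$ almost surely, so b) gives $\Prob(\hat\Sigma\vt=0)\to1$.
Apply this to a basis of $\ker\Sigma$.
Together with $\hat\Sigma\to\Sigma$, it shows that the event $E_n$ that $\hat\Sigma$ and $\Sigma$ have the same range has probability tending to one.
On $E_n$, the laws $\N(0,\hat\Sigma)$ and $\N(0,\Sigma)$ have positive densities on that range.
By Scheff\'e's lemma (pointwise convergence of probability densities implies $L^1$ convergence), their total variation distance tends to zero in probability.
At a cost of $o(1)$ in total variation, we may therefore replace $\vz_1,\dots,\vz_k$ by iid $\N(0,\Sigma)$ vectors $\vz_i'$ independent of $\F_\ell$, and then $\vy_1,\dots,\vy_k$ by their limits.
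This proves a).

For b), let $\Prob(\vg_1\ssup{\ell+1}\in B)=0$.
By Fubini's theorem, $B'=\{\vy:\Prob(\vy+\vz_1'\in B)>0\}$ is null for the limiting law of $\vy_1$.
By b) at layer $\ell-s$ (or trivially, if $\vy_i=0$), with probability tending to one no $\vy_i$ lies in $B'$ and $E_n$ holds.
On this event, each of the countably many $\vy_i+\vz_i$ has conditional probability zero of lying in $B$. \qed

\subsection{Extending the argument to other priors and envelopes}\label{sec:general}

In this section $\phi$ is continuous and there are no skip connections. The two extensions are separate.

\paragraph{Weights with finite variance.}
Keep the linear envelope and the Gaussian biases, but let each weight of layer $\ell$ be $\sigma_\mathrm{w}/\sqrt{C\ssup{\ell-1}}$ times an independent copy of a variable $\epsilon$ with mean $0$ and variance $1$.
The theorem holds if the $\vg_i\ssup{1}$ are given the law of $\va_1\ssup{1}$; the later $\vg_i\ssup{\ell}$ remain Gaussian, with covariances from Eq.~\eqref{eq:K}.

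To see this, replace the last bound in Eq.~\eqref{eq:key} by the law of large numbers, in the form that averages of integrable iid variables converge in $L^1$.
We again obtain $\E|Q-v|\to0$ and $\E T^2=\E Q\to v$.
Given $\F_\ell$, the projection $T$ is a Gaussian bias term plus a sum $\sum_\alpha w_\alpha\epsilon_\alpha$ over $\alpha=(i,j,u)$, with $\sum_\alpha w_\alpha^2\le Q$ and $w_{i,j,u}^2\le q(\va_j\ssup{\ell})/C$.
For $\delta=\max_\alpha|w_\alpha|$ and any $A>0$,
\[
  \E\,\delta^2\le\frac AC+\E\big(q(\va_1\ssup{\ell})-A\big)_+\longrightarrow\E\big(q(\vg_1\ssup{\ell})-A\big)_+ .
\]
Letting $A\to\infty$ shows that $\delta\to0$ in probability.
Since $\epsilon$ has mean $0$ and variance $1$, we have $|\E e^{\im w\epsilon}-e^{-w^2/2}|\le w^2\omega(|w|)$ for a nondecreasing function $\omega$ that tends to $0$ at $0$.
Comparing products factor by factor gives
\[
  \big|\E[e^{\im T}\mid\F_\ell]-e^{-Q/2}\big|\le\min\{2,\,Q\,\omega(\delta)\}\longrightarrow0\quad\text{in probability}.
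\]
Hence $\E e^{\im T}\to e^{-v/2}$, which completes the induction step. \qed

\paragraph{Polynomial envelopes.}
Keep the Gaussian prior, and let $\phi$ and the test functions $f$ have polynomial growth.
Eqs.~\eqref{eq:key} and~\eqref{eq:close} are unchanged, and give convergence in distribution at layer $\ell+1$.
For every $m\ge1$, Jensen's inequality gives $\E T^{2m}=(2m-1)!!\,\E Q^m\le(2m-1)!!\,\E q(\va_1\ssup{\ell})^m$, which is bounded in $n$ by the induction hypothesis.
Each $f(\va_1\ssup{\ell+1},\dots,\va_p\ssup{\ell+1})$ is therefore uniformly integrable, and Eq.~\eqref{eq:H} follows. \qed

\end{document}
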